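# HOW MANY NOISE LEVELS DETERMINE A CONDITIONAL VARIANCE? SHARP BOUNDS UNDER A SCORE-RISK BUDGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In diffusion regression, score risk is measured on a grid of $N$ noise levels. We study how accurately such a score determines $v_0(x)=\mathrm{Var}(Y\mid X=x)$, allowing unlimited computation but no target observations. The response is scalar with a uniformly bounded conditional $q$-moment, $2<q\le4$, and the step-weighted score risk is at most $\kappa$. Put $\gamma=(q-2)/q$ and $L=\log(1/\kappa)$. No grid gives error below order $\kappa^\gamma$. With $N=o(L)$ optimally placed levels, the minimax error is $\kappa^{\gamma/2+o(1)}$, so half of the exponent is lost. For each fixed $N$ we find this error up to constants. Reaching order $\kappa^\gamma$ takes $\Theta(L)$ levels when $q<4$ and $\Theta(L^{3/2})$ levels when $q=4$. On a sufficiently long grid with small constant step $h$, the minimax exponent is $\gamma-\Theta(h^2)$.

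## 1 INTRODUCTION

A conditional diffusion model has no variance parameter, so an estimate of $v_0$ must be extracted from its fitted score. Anonymous (2026), the source of our setting, does this by clipping pairwise differences of $M$ model samples. With score risk $\kappa$ on a suitable grid of $N$ steps in $[\delta,T]$, Corollary 1 of that paper bounds the integrated $L^1$ error by a constant times
$$\Big\{\kappa+\frac{(T+\log(1/\delta))^2}{N}+e^{-T}+\frac1M\Big\}^{\gamma}.\tag{1}$$
This is of order $\kappa^\gamma$ only when $N\gtrsim L^2/\kappa$. The accompanying minimax theorem concerns samples from an arbitrary law within a KL budget. It does not say what role the grid must play.

Scores are known to be insensitive to the weights of separated modes (Song & Ermon, 2019; Wenliang & Kanagawa, 2020; Koehler et al., 2023). Sensitivity returns at suitable noise levels (Dennehy et al., 2026), and modes separate within narrow time windows (Li & Chen, 2024). High-accuracy samplers use a number of steps polylogarithmic in the inverse accuracy (Chen et al., 2026), so a polynomial requirement on $N$ is not intrinsic. Xun & Price (2026) and Wang & Zhang (2026) hide components between noise levels to show that a sampler with limited queries needs nearly $\sqrt d$ levels in dimension $d$. Closest in formulation, Giapitzakis et al. (2026) ask how well an inexact score identifies a law. They treat total variation, under a Poincaré inequality and with score accuracy at all times. We treat an unbounded functional, heavy tails and finitely many levels, and we determine the dependence on accuracy.

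For a scalar response with a uniformly bounded conditional $q$-moment, we obtain the following minimax errors as $\kappa\to0$.

| Grid | Minimax error |
|---|---|
| Best $N$ levels, $N$ fixed | $\asymp\{\kappa^{1/2}L^{-N-1/2}(\log L)^{N-1}\}^\gamma$ |
| Best $N=o(L)$ levels | $\kappa^{\gamma/2+o(1)}$ |
| Best $N\ge C_0L$ levels, $2<q<4$ | $\asymp\kappa^\gamma$ |
| Best $N\ge C_0L$ levels, $q=4$ | $\asymp\kappa^{1/2}\exp\{\Theta(L^3/N^2)\}$ |
| Small constant step $h$, long horizon | $\asymp\kappa^{\gamma-\Theta(h^2)}$ |

The lower bounds apply to every sampler, clipping rule and Monte Carlo sample size. The upper bounds use a minimum-risk estimator, for which we make no computational claim. Their main ingredient is a stability inequality in which a small step $h$ at time $t$ costs only a factor $e^{Cth^2}$.

## 2 CONDITIONAL DIFFUSION AND THE MINIMAX PROBLEM

Fix $2<q\le4$, $0<\delta\le1$, and a covariate law $P_X$ on a standard Borel space. Constants, including those in $\lesssim$ and $\asymp$, depend only on $q$. We assume throughout that $0<\kappa\le\kappa_0(q)$. We write $\varphi$ for the standard normal density and $\xi$ for a standard normal variable.

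### 2.1 Conditional OU Model and Score Risk

The conditional law $P_0^x$ of $Y$ belongs, for every $x$, to
$$\mathcal P=\Big\{P:\int|y|^q\,dP\le1\Big\}.$$
For $Y\sim P$, let $p_t$ be the density of the Ornstein–Uhlenbeck (OU) marginal $Y_t=e^{-t/2}Y+\sqrt{1-e^{-t}}\,\xi$. A grid $\mathbf t$ consists of times $\delta=t_0<\dots<t_N=T$, with steps $h_k=t_k-t_{k-1}$. Its *levels* are $t_1,\dots,t_N$. For Borel functions $s=(s_1,\dots,s_N)$, define
$$\mathcal E(s;P)=\sum_{k=1}^Nh_k\int|s_k-\partial_y\log p_{t_k}|^2\,p_{t_k}.$$
The fitted score $\widehat s^{\,x}=(\widehat s(t_k,\cdot,x))_k$ is jointly measurable and satisfies
$$\mathbb E_X\,\mathcal E(\widehat s^{\,X};P_0^X)\le\kappa.\tag{2}$$
The left side is the term $(T-\delta)\overline{\mathcal R}_{N,T,\delta}(\widehat s)$ in the KL bound of Anonymous (2026).

### 2.2 Target and the Minimum-Risk Estimator

An estimator knows $q$, $\kappa$, the grid and the whole function $\widehat s$, and may randomize. Define
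$$\mathfrak M(\mathbf t,\kappa)=\inf_{\widetilde v}\ \sup\ \{\mathbb E|\widetilde v(X)-v_0(X)|^2\}^{1/2},\qquad \mathfrak M_N(\kappa)=\inf_{\mathbf t\text{ with }N\text{ levels}}\mathfrak M(\mathbf t,\kappa).$$
The supremum is over targets and scores satisfying (2). The second infimum also optimizes $T$.

For integers $0\le j\le1/\kappa$, set
$$e_j(x)=\inf\{\mathcal E(\widehat s^{\,x};P):P\in\mathcal P,\ j\kappa\le\mathrm{Var}(P)<(j+1)\kappa\}.$$
Our estimator is $\widehat v(x)=\kappa\widehat\jmath(x)$, where $\widehat\jmath(x)$ is the smallest minimizer of $e_j(x)$. Each $e_j$ is a partial infimum of a Borel function, so $\widehat v$ is universally measurable. Giapitzakis et al. (2026) also project a fitted score onto a class of exact scores.

## 3 FROM SCORE RISK TO VARIANCE

### 3.1 Stability on a Grid

Put $\sigma(t)=\sqrt{e^t-1}$ and $\sigma_k=\sigma(t_k)$, so that $Y_t/\sqrt{1-e^{-t}}=Y/\sigma(t)+\xi$. For $P,\widetilde P\in\mathcal P$, let $\mathsf p_k,\widetilde{\mathsf p}_k$ be the corresponding densities of $Y/\sigma_k+\xi$. Define
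$$m_k=\frac{\mathsf p_k+\widetilde{\mathsf p}_k}2,\qquad f_k=\frac{\mathsf p_k-\widetilde{\mathsf p}_k}{\mathsf p_k+\widetilde{\mathsf p}_k},\qquad I_k=\int(f_k')^2m_k,\qquad\mathcal D=\sum_kh_kI_k.$$
As in Donoho & Liu (1991), estimation reduces to a modulus of continuity.

**Lemma 1** (Reduction to two laws). *Suppose $|\mathrm{Var}(P)-\mathrm{Var}(\widetilde P)|\le\eta+A\sqrt{\mathcal D}$ for all $P,\widetilde P\in\mathcal P$. Then $\mathfrak M(\mathbf t,\kappa)\le\kappa+\eta+A\sqrt{2\kappa}$.*

Proof in Appendix B.1.

**Proposition 1** (Variance stability). *There are $h_*\in(0,1)$ and $C$ with the following property. If $T\ge2$ and $h_k\le h_*$ whenever $t_k\ge2$, then for all $P,\widetilde P\in\mathcal P$,*
$$|\mathrm{Var}(P)-\mathrm{Var}(\widetilde P)|\le C(Te^T)^{1-q/2}+C\sqrt{\mathcal D}\,\max_{k:\,t_k\ge2}(t_ke^{t_k})^{1-q/4}e^{Ct_kh_k^2}.\tag{3}$$

Proof in Appendix B.4.

### 3.2 Why a Coarse Grid Misses Rare Responses

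Let $P_{w,a}$ put mass $1-w$ at zero and mass $w/2$ at each of $\pm a$.

**Proposition 2** (Visibility of rare responses). *Let $w=e^{-b^2/2}\le1/2$, $0<b\le a\le w^{-1/q}$ and $0<\Delta\le1$. Let $e(t)$ be the mean squared error at time $t$ when the exact score of $P_{w,a}$ is used for the target $P_{(1-\Delta)w,a}$. With $\lambda=a/\sigma(t)$,*
$$e(t)\lesssim\{1+\sigma(t)^{-2}\}\,w^2\lambda^4e^{\lambda^2},\tag{4}$$
$$e(t)\lesssim\Delta^2w\,\lambda\,e^{-(\lambda-b)^2/30}.\tag{5}$$
*If $\sum_kh_ke(t_k)\le\kappa$, then every estimator has worst-case integrated $L^1$ error at least $\Delta wa^2/2$.*

Proof in Appendix A.1.

By (5), the rare mass is visible mainly in a time window of length about $1/b$. A level before this window sees separated modes. A level after it sees the rare mass buried in the Gaussian tail of the central mode.

## 4 CONDITIONAL-VARIANCE ESTIMATION AND GRID SELECTION

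Every lower bound below comes from Proposition 2. Each therefore also holds for the $L^1$ loss and average moment condition used in (1).

### 4.1 Sharp Bounds with Few Levels

**Theorem 1** (Few noise levels). *There are $c_0,C>0$ such that, for $1\le N\le c_0L$,*
$$C^{-N}\Psi_N\le\mathfrak M_N(\kappa)\le C^N\Psi_N,\qquad\Psi_N=\left[\frac{\kappa^{1/2}}{L^{3/2}}\left\{\frac{N\log(eL/N)}{L}\right\}^{N-1}\right]^\gamma.$$
*In particular, $\mathfrak M_N(\kappa)=\kappa^{\gamma/2+o(1)}$ whenever $N=o(L)$.*

Proof in Appendices A.2 and B.2.

Up to logarithms, a single level balances the score error $\sigma^2\sqrt\kappa$ against the unseen tail $\sigma^{2-q}$. This gives $\kappa^{\gamma/2}$. A further level cannot be much noisier than the previous one, because rare mass could hide between them. Each additional level thus gains only a logarithmic factor.

### 4.2 Reaching the Score-Risk Floor

Define $T_\kappa\asymp L$ by $T_\kappa e^{T_\kappa}=\kappa^{-2/q}$.

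**Theorem 2** (Many noise levels). *There are $c,C,C_0>0$ such that the following hold.*

*(a) Every grid satisfies $\mathfrak M(\mathbf t,\kappa)\ge c\kappa^\gamma$.*

*(b) If $q<4$ and $N\ge C_0L$, the grid $t_k=T_\kappa-(T_\kappa-\delta)(1-k/N)^2$ satisfies $\mathfrak M(\mathbf t,\kappa)\le C\kappa^\gamma$.*

*(c) If $q=4$ and $N\ge C_0L$, then*
$$c\sqrt\kappa\,e^{cL^3/N^2}\le\mathfrak M_N(\kappa)\le C\sqrt\kappa\,e^{CL^3/N^2}.$$
*The lower bound holds for every $N\ge1$ with $\max\{N,L\}$ in place of $N$ in the exponent.*

**Theorem 3** (Constant steps). *Suppose $T\ge T_\kappa$ and $h_k=h\le h_*$ whenever $t_k>1$. Then*
$$c\,\kappa^{\gamma-ch^2}\le\mathfrak M(\mathbf t,\kappa)\le C\kappa^{\gamma-Ch^2}.$$

Proofs in Appendices A.3 and B.5.

**Corollary 1** (Required number of levels). *For every sufficiently large fixed $A$, the least $N$ with $\mathfrak M_N(\kappa)\le A\kappa^\gamma$ is, as $\kappa\to0$, of order $L$ when $q<4$ and of order $L^{3/2}$ when $q=4$. The constants may depend on $A$.*

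Indeed, Theorem 1 gives $\mathfrak M_N(\kappa)\ge\kappa^{2\gamma/3}$ when $N/L$ is below a small constant. The remaining assertions follow from Theorem 2.

The geometric–linear grid of Anonymous (2026) has constant steps after time one. Under the conditions of Theorem 3, it needs order $L^{3/2}$ levels to reach the floor, for every $q$. When $q<4$, the worst case lies near one response size, $\kappa^{-1/q}$, and clustering levels near $T_\kappa$ saves a factor $\sqrt L$. When $q=4$, a whole range of response sizes is equally difficult, and no placement gives this saving.

## 5 CONCLUSION

Under a uniform conditional moment bound, the grid size $L^2/\kappa$ required by (1) can be reduced to order $L$ for $q<4$ and to order $L^{3/2}$ for $q=4$. Neither order can be improved by an estimator that uses only the fitted score. With $o(L)$ levels, half of the error exponent is lost.

The results are limited to scalar responses and known budgets. We have not determined the exact exponent for $c_0L<N<C_0L$, or the constants in the exponents of Theorems 2(c) and 3. Whether an efficient estimator attains the same bounds is also open.

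## REFERENCES

Anonymous. Sharp bounds for conditional-variance estimation in diffusion regression. Submitted to ICLR 2027, 2026.

F. Chen, S. Chewi, C. Daskalakis, and A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026.

A. Dennehy, R. Muthukumar, R. Willett, and N. Chandramoorthy. Diffusion models recover accurate mixture weights despite score function insensitivity. arXiv:2607.15485, 2026.

D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 19(2), 1991.

G. Giapitzakis, A. Moitra, A. Risteski, and D. Rohatgi. Error accumulation in reverse diffusion with an imperfect score: beyond path-space analyses. arXiv:2611.23617, 2026.

F. Koehler, A. Heckett, and A. Risteski. Statistical efficiency of score matching: The view from isoperimetry. In *ICLR*, 2023.

M. Li and S. Chen. Critical windows: non-asymptotic theory for feature emergence in diffusion models. In *ICML*, 2024.

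Y. Song and S. Ermon. Generative modeling by estimating gradients of the data distribution. In *NeurIPS*, 2019.

S. Wang and X. Zhang. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482, 2026.

L. K. Wenliang and H. Kanagawa. Blindness of score-based methods to isolated components and mixing proportions. arXiv:2008.10087, 2020.

Z. Xun and E. Price. Query lower bounds for diffusion sampling. 2026.

## A LOWER BOUNDS

### A.1 Visibility of Rare Responses

*Proof of Proposition 2.* Put $\ell(z)=e^{-\lambda^2/2}\cosh(\lambda z)$ and $\widetilde w=(1-\Delta)w$. Under $P_{w,a}$, the variable $Y/\sigma(t)+\xi$ has density $\varphi\cdot(1-w+w\ell)$. In this standardized variable, the two scores differ by
$$\frac{\Delta w\,\ell'}{(1-w+w\ell)(1-\widetilde w+\widetilde w\ell)}.$$
Returning to the OU variable multiplies squared errors by $1+\sigma(t)^{-2}$. Hence
$$e(t)\le8\{1+\sigma(t)^{-2}\}\Delta^2G,\qquad G=\mathbb E\Big(\frac{w\ell'(\xi)}{1+w\ell(\xi)}\Big)^2.$$
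Since $\mathbb E\ell'(\xi)^2=\lambda^2\sinh(\lambda^2)\le\lambda^4e^{\lambda^2}$, we obtain (4).

Next, $|\ell'|\le\lambda\ell$ gives $G\le\lambda^2\,\mathbb E\min\{1,w\ell(\xi)\}^2$. If $\lambda\le3b/4$, use $\min\{1,x\}^2\le x^{4/3}$ and $\mathbb E\ell(\xi)^{4/3}\le e^{2\lambda^2/9}$ to get
$$G\le w\lambda^2e^{-b^2/24}\lesssim w\lambda e^{-(\lambda-b)^2/25}.$$
If $\lambda>3b/4$, put $z_*=(\lambda^2+b^2)/(2\lambda)\in[\lambda/2,25\lambda/18]$. Then $w\ell(z)\le e^{\lambda(|z|-z_*)}$ and $z_*^2-b^2\ge(\lambda-b)^2/4$. Splitting the expectation at $|\xi|=z_*$ gives
$$G\le2\lambda^2\varphi(z_*)\Big(\frac1{z_*}+\frac1{2\lambda-z_*}\Big)\lesssim w\lambda e^{-(\lambda-b)^2/8}.$$
Because $a\ge b>1$, we have $1+\sigma(t)^{-2}=1+\lambda^2/a^2\lesssim1+(\lambda-b)^2$. This proves (5).

Finally, take either law as the target at every $x$, and let $\widehat s$ be the exact score of $P_{w,a}$. Both laws belong to $\mathcal P$, and both satisfy (2). The estimator receives the same input in the two cases, while the variances differ by $\Delta wa^2$. □

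### A.2 Lower Bound in Theorem 1

Put $J=N\log(eL/N)\ge\log(eL)$. The ratio $J/L$ is as small as we wish when $c_0$ is small. Let
$$\Lambda=3+(N-1)\log(1600L/J)=O(J).$$
For a large constant $K$, define $\eta,\sigma_*,R$ by
$$\eta^{1/\gamma}=\frac{\kappa^{1/2}e^{-\Lambda}}{144KL^{3/2}},\qquad\sigma_*^2=K\eta\sqrt{L/\kappa},\qquad R=\eta^{-1/(q-2)}.$$
Then $\eta\ge C^{-N}\Psi_N$ and $R^2=144Le^\Lambda\sigma_*^2$. For small $c_0$ and $\kappa_0$, we also have $\Lambda\le L$, $\eta^{1/\gamma}\ge\kappa$ and $2L\le\sigma_*^2\le R^2\le1/\kappa$.

For $a\in[\sigma_*,R]$, take $w=\eta/a^2$ and $\Delta=1$. Then $\kappa\le w\le1/2$, $b\le\sqrt{2L}\le a$ and $wa^q\le1$. Thus Proposition 2 applies, with variance difference $\eta$.

Write $\lambda_k=a/\sigma_k$ and $j_k=\log(\sigma_k^2/\sigma_*^2)$. Call level $k$ *blind to $a$* if $\lambda_k^2\ge144L$ or $\lambda_k^2\le j_k$. Levels of the first kind have $e(t_k)\lesssim\kappa^3$ by (5). Their steps sum to $O(L)$, because $\sigma_k\le R$. For levels of the second kind, $j_k>0$, and (4) gives
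$$e(t_k)\lesssim\frac{\eta^2}{\sigma_k^4}e^{j_k}=\frac{\kappa}{K^2L}e^{-j_k}.$$
Moreover,
$$\sum_kh_k\min\{1,e^{-j_k}\}\le\int_0^\infty\min\{1,\sigma_*^2/\sigma(t)^2\}\,dt\lesssim L,$$
with a constant independent of $K$. For large $K$, it therefore suffices to find an $a$ to which every level is blind.

Suppose there is none. Taking $a=\sigma_*$ gives a level with $e^{-j_k}>j_k$, and hence $j_k<1$. Now take $a^2=144Le^\beta\sigma_*^2$ with $\beta\in[2,\Lambda]$. A level that is not blind to this $a$ satisfies
$$j_k-\psi(j_k)<\beta<j_k,\qquad\psi(j)=\log(144L/j).$$
Such a level has $j_k>2$. Thus at most $N-1$ of these intervals cover $[2,\Lambda]$, which is impossible if $N=1$.

Let $N\ge2$. Since $\psi$ decreases, each interval meets $[2,\Lambda]$ in a set of $d\beta/\psi(\beta)$-measure at most one. The average of $\psi$ on $[2,\Lambda]$ is at most its average on $[0,\Lambda]$, which is $\log(144eL/\Lambda)$. Jensen's inequality gives
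$$\Lambda-2\le(N-1)\log(144eL/\Lambda).$$
With $x=eL/N$, we have $1600L/J\ge x/\log x\ge\sqrt x$, so $\Lambda\ge J/4$. The right side is therefore at most $(N-1)\log(1600L/J)=\Lambda-3$. This is a contradiction. □

### A.3 Lower Bounds in Theorems 2 and 3

Given $(w,a)$, define the critical time $\theta$ by $\sigma(\theta)=a/b$. Write $\lambda=be^v$ in (5), and note that $|v|\ge|t-\theta|/2$. Use $(e^v-1)^2\ge v^2$ for $v\ge0$, and $(e^v-1)^2\gtrsim\min\{1,v^2\}$ for $v<0$. For an absolute $c_1\in(0,1)$, this gives
$$e(t)\lesssim\Delta^2w\,\mathsf k_b(t-\theta),\qquad\mathsf k_b(x)=b\exp\big(-c_1b^2\min\{1,x^2\}-|x|/2\big).$$
Here $\int\mathsf k_b\lesssim1$. Put $V=\sum_kh_k\mathsf k_b(t_k-\theta)$. Proposition 2 applies whenever $\Delta^2wV$ is at most a small constant times $\kappa$.

Since $\theta\lesssim b^2$, the levels with $|t_k-\theta|\ge1$ contribute to $V$ at most
$$be^{-c_1b^2}\int_0^\infty\min\{1,e^{-(t-\theta)/2}\}\,dt\lesssim e^{-c_1b^2/2}.\tag{6}$$
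For small $w$, let $\theta_0$ be the critical time of $a=w^{-1/q}$. Each $\theta\in[\theta_0-3,\theta_0]$ corresponds to an admissible $a$ with $wa^2\asymp w^\gamma$.

*Theorem 2(a).* Take $w=c\kappa$ with $c$ small, and $\Delta=1$. If no level lies in $(\theta_0-4,\theta_0-2)$, choose $\theta=\theta_0-3$. Then $V\lesssim1$ by (6). Otherwise, the levels in $(\theta_0-2,\theta_0+1)$ have steps summing to at most five. The average of $V$ over $\theta\in[\theta_0-1,\theta_0]$ is then $O(1)$. In both cases some admissible $\theta$ has $V\lesssim1$. □

*Theorem 3, lower bound.* Take $w=c\kappa^{1-c_1h^2/8}$ and $\Delta=1$, so that $b^2\ge L$. The levels above time one lie in an arithmetic progression of step $h$. Choose $\theta\in[\theta_0-1,\theta_0]$ midway between two consecutive terms of this progression. Then
$$V\lesssim e^{-c_1b^2/2}+\sum_{j\ge0}bh\,e^{-c_1b^2h^2(j+1/2)^2}\lesssim e^{-c_1b^2h^2/8}\le\kappa^{c_1h^2/8}.$$
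For small $c$, Proposition 2 gives a lower bound of order $w^\gamma$. □

*Theorem 2(c), lower bound.* Put $\bar N=\max\{N,L\}$. Let $a$ range over $[\kappa^{-1/16},\kappa^{-1/8}]$, with $w=a^{-4}$. Then $b^2\in[L/2,L]$, so $\mathsf k_b\le\sqrt2\,\mathsf k_{b_0}$ for $b_0=\sqrt{L/2}$. The critical times fill a subinterval of $[0,L]$ of length at least $L/9$.

Remove all times within distance $x=L/(40\bar N)$ of a level. The remaining set has measure at least $L/20$. The levels not covered by (6) lie below $L+1$, so their steps sum to at most $L+1$. The average of $V$ over the remaining set is therefore
$$\lesssim e^{-c_1L/4}+\int_{|y|\ge x}\mathsf k_{b_0}(y)\,dy\lesssim e^{-c_2L^3/\bar N^2}$$
for some $c_2\in(0,1/2]$. Choose an $a$ satisfying this bound, and put $\Delta^2=c\kappa e^{c_2L^3/\bar N^2}/w$. This is at most one, because $w\ge\sqrt\kappa$ and $\bar N\ge L$. The variance difference is $\Delta wa^2=\Delta\sqrt w$, as required. □

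## B UPPER BOUNDS

### B.1 Reduction and a Telescoping Identity

*Proof of Lemma 1.* Drop the index $k$, and let $s,\widetilde s$ be the scores of $\mathsf p,\widetilde{\mathsf p}$. For every real $z$,
$$m(f')^2=\frac{2\mathsf p^2\widetilde{\mathsf p}^2(s-\widetilde s)^2}{(\mathsf p+\widetilde{\mathsf p})^3}\le\frac{\mathsf p\widetilde{\mathsf p}(s-\widetilde s)^2}{2(\mathsf p+\widetilde{\mathsf p})}\le\frac{\mathsf p(z-s)^2+\widetilde{\mathsf p}(z-\widetilde s)^2}2.$$
Standardization multiplies OU score errors by $1-e^{-t_k}\le1$. Hence $2\mathcal D\le\mathcal E(\widehat s^{\,x};P)+\mathcal E(\widehat s^{\,x};\widetilde P)$.

Take $P=P_0^x$. The variance bin selected by $\widehat v(x)$ contains a law $\widetilde P$ whose risk is at most $\mathcal E(\widehat s^{\,x};P_0^x)+\kappa$. Thus
$$|\widehat v(x)-v_0(x)|\le\kappa+\eta+A\{\mathcal E(\widehat s^{\,x};P_0^x)+\kappa\}^{1/2}.$$
Take the $L^2(P_X)$ norm and apply (2). □

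From now on, fix $P,\widetilde P\in\mathcal P$. Let $Y\sim(P+\widetilde P)/2$ and $F=\frac{d(P-\widetilde P)}{d(P+\widetilde P)}(Y)$. Then $|F|\le1$, $\mathbb EF=0$, and
$$|\mathrm{Var}(P)-\mathrm{Var}(\widetilde P)|\le2|\mathbb E[FY^2]|+4|\mathbb E[FY]|.\tag{7}$$
For an independent Brownian motion $B$, put $Z_k=(Y+B_{\sigma_k^2})/\sigma_k$. Then $Z_k$ has density $m_k$, and $f_k(Z_k)=\mathbb E[F\mid Z_k]$. For $l\ge k$ and $r=\sigma_l/\sigma_k$, the law of $Z_l$ given $Z_k=z$ is $\mathcal N(z/r,1-r^{-2})$.

For $u(y)=1,y,y^2$, define respectively $U_k=1,\ \sigma_kZ_k,\ \sigma_k^2(Z_k^2-1)$. Given $Y$, each sequence is a martingale with mean $u(Y)$. Consider any subsequence of levels from $i_0$ to $n$, write $i^+$ for the successor of $i$, and let $A_i$ be events determined by $Z_i$. The martingale and Markov properties give
$$\mathbb E[Fu(Y)]=\mathbb E[FU_{i_0}\mathbf 1_{A_{i_0}}]+\sum_{i_0\le i<n}\int g_if_im_i+\mathbb E[FU_n\mathbf 1_{A_n^c}],\tag{8}$$
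where the sum runs over the subsequence and
$$g_i(z)=\mathbb E[U_{i^+}(\mathbf 1_{A_{i^+}}-\mathbf 1_{A_i})\mid Z_i=z].$$

If $\sigma_k\ge1$, Jensen's inequality gives $m_k(z)\ge\varphi(z)e^{-|z|/\sigma_k-1/2}$. Cauchy–Schwarz on the interval between $0$ and $z$ then yields
$$|f_k(z)-f_k(0)|\lesssim\sqrt{I_k}\;\frac{e^{z^2/4+|z|/(2\sigma_k)}}{\sqrt{1+|z|}}\lesssim\sqrt{I_k}\,e^{z^2/3}.\tag{9}$$

### B.2 Upper Bound in Theorem 1

**The grid.** Keep $J=N\log(eL/N)$. For a large constant $K$, put
$$b^2=KJ,\qquad W=\sqrt L/4,\qquad r=W/(2b).$$
We choose $c_0$ after $K$, small enough that $r\ge2$. Define
$$\eta=\{\kappa^{1/2}L^{-3/2}r^{-2(N-1)}\}^\gamma,\qquad\sigma_1^2=\eta\sqrt{L/\kappa},\qquad\sigma_k=\sigma_1r^{k-1}.$$
Then $\eta\le C^N\Psi_N$ and $(\sigma_N\sqrt L)^{2-q}=\eta$.

Both $L$ and $r^{2N}$ are at most $e^J$. Hence $\sigma_1^{-q}=\sqrt\kappa\,e^{O(J)}$, with a constant independent of $K$. For small $c_0$, it follows that $\sigma_1^{-q}\le\kappa^{2/5}$, $h_1\gtrsim L$, and $h_k\ge1$ for all $k$. Thus $I_1\lesssim\mathcal D/L$ and $I_k\le\mathcal D$.

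**One level.** Split $m_k=m_k^0+m_k^1$ according to whether $|Y|\le\sigma_k$. Then
$$m_k^0(z)\le\varphi(z)e^{|z|},\qquad\int(1+|z|^q)m_k^1\lesssim\sigma_k^{-q}.$$
By (9), $|f_k-f_k(0)|\,m_k^0\lesssim\sqrt{I_k}\,e^{-z^2/8}$. Since $\int f_km_k=0$ and $|f_k|\le1$,
$$|f_k(0)|\lesssim\epsilon:=\sqrt{\mathcal D}+\sigma_1^{-q}.$$
In particular, $|f_k|\lesssim\epsilon\kappa^{-1/16}$ on $[-W,W]$. For every measurable $g$, we conclude that
$$\int|gf_k|m_k\lesssim\epsilon\int|g|e^{-z^2/8}dz+\epsilon\kappa^{1/3}\sup_{|z|\le W}|g(z)|+\sigma_k^{-q}\sup_{|z|>W}\frac{|g(z)|}{|z|^q}.\tag{10}$$

**Telescoping.** Apply (8) to all levels, with $A_k=\{|Z_k|\le b\}$ and $u\in\{y,y^2\}$. Write
$$\zeta=L\sigma_N^2\,\epsilon\,(e^{-b^2/8}+\kappa^{1/5}).$$
We have $|g_k|\lesssim\sigma_N^2b^2$ everywhere. If $|z|\le b$ or $|z|>W$, the conditional mean $z/r$ has modulus at most $b/2$ or at least $2b$, respectively. In these two regions, $|g_k(z)|\lesssim\sigma_N^2b^2e^{-b^2/8}$. By (10), each middle term of (8) is $O(\zeta)$. Also by (10), the last term is $O(\zeta+(\sigma_NW)^{2-q})=O(\zeta+\eta)$.

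In the first term, write $f_1=\{f_1-f_1(0)\}+f_1(0)$. The first part contributes
$$\lesssim\sigma_1^2\sqrt{I_1}\,(1+L\kappa^{1/3})\lesssim\eta\sqrt{\mathcal D/\kappa}.$$
For the second part,
$$|\mathbb E[U_1\mathbf 1_{A_1}]|\le|\mathbb Eu(Y)|+\mathbb E[|U_1|\mathbf 1_{A_1^c}]\lesssim1+\sigma_1^2e^{-b^2/8}.$$
Since $\sigma_1^{-2}\le\kappa^{1/5}$, this part contributes $O(\zeta)$.

Finally, for a constant $C_1$ independent of $K$,
$$N\zeta\le e^{C_1J}(e^{-KJ/8}+\kappa^{1/5})\,\eta\,(1+\sqrt{\mathcal D/\kappa}).$$
Take $K\ge8C_1$, and then take $c_0$ small enough that $C_1J\le L/5$. By (7), the variance difference is $O(\eta+\eta\sqrt{\mathcal D/\kappa})$. Since $\eta\ge\kappa$, Lemma 1 completes the proof. □

### B.3 A Sampling Inequality for Gaussian Mixtures

Inequality (9) loses too much in the tails to prove Proposition 1. The next lemma controls a tail region through a set of local averages, which later noise levels will supply.

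**Lemma 2** (Sampling inequality). *Let $\mathsf n=\nu*\varphi$ for a finite positive measure $\nu$, and let $f$ be bounded and $C^1$. Let $x_1\le\dots\le x_p$ have consecutive gaps at most $d$. For $\epsilon_j\in[0,1/2]$, put $\pi_j=\mathbb E[(f\mathsf n)(x_j+\sqrt{\epsilon_j}\,\xi)]$. Then, with an absolute constant $C$,*
$$\int_{x_1}^{x_p}|f|\,\mathsf n\le Ce^{Cd^2}\Big[\sum_j|\pi_j|+\Big\{\nu(\mathbb R)\int(f')^2\mathsf n\Big\}^{1/2}\Big].$$

*Proof.* Put $y_j=x_j+\sqrt{\epsilon_j}\,\xi$, so that $\mathbb E\mathsf n(y_j)\gtrsim\mathsf n(x_j)$. Fix $x\in[x_j,x_{j+1}]$. For every $a$, one endpoint of this interval is within $\max\{|x-a|,d\}$ of $a$. Therefore $\mathsf n(x)\le e^{d^2/2}\{\mathsf n(x_j)+\mathsf n(x_{j+1})\}$, and
$$|f(x)|\,\mathsf n(x)\lesssim e^{d^2/2}\sum_{l\in\{j,j+1\}}\Big\{|\pi_l|+\mathbb E\big[\mathsf n(y_l)|f(x)-f(y_l)|\big]\Big\}.\tag{11}$$

The identity $\varphi(y-a)^2=e^{(y-z)^2}\varphi(z-a)\varphi(2y-z-a)$ and Cauchy–Schwarz give
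$$\mathsf n(y)\le e^{(y-z)^2/2}\{\mathsf n(z)\,\mathsf n(2y-z)\}^{1/2}.$$
Multiply by $|f'(z)|$ and integrate over $z$ between $x$ and $y$. Whenever $|x-y|\le S$, this yields
$$\mathsf n(y)|f(x)-f(y)|\le e^{S^2/2}\Big\{\int_{x-2S}^{x+2S}(f')^2\mathsf n\Big\}^{1/2}\Big\{\int_{x-2S}^{x+2S}\mathsf n\Big\}^{1/2}.$$
The integral of the right side over $x\in\mathbb R$ is at most $4Se^{S^2/2}\{\nu(\mathbb R)\int(f')^2\mathsf n\}^{1/2}$.

In (11), we may take $S=d+|\xi|/\sqrt2$ for all $x$ and $l$. Since $S^2/2\le2d^2+\xi^2/3$, we have $\mathbb E[Se^{S^2/2}]\lesssim e^{3d^2}$. Integrating (11) proves the lemma. □

### B.4 Proof of Proposition 1

We first fix a small $h_*$, and then a large starting time $t_*$. Implied constants may depend on $h_*$, but they do not depend on $t_*$ until the last step. Constants in exponents depend on neither. If $T\le t_*+2$, then (3) holds because variances are at most one. Assume $T>t_*+2$, and consider only levels above $t_*$.

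**Tail scales.** Define
$$w(\rho)=\rho^{-5}+\mathbb E\min\{1,|Y/\rho|^5\},\qquad\rho_k^2=t_ke^{t_k},\qquad w_k=w(\rho_k)=e^{-b_k^2/2}.$$
For $\rho\ge1$, we have $\rho^{-5}\le w(\rho)\le2\rho^{-q}$. Also, $w$ is nonincreasing and $\rho^5w(\rho)$ is nondecreasing. Consequently $b_k^2\asymp t_k$ and $b_k\sigma_k\asymp\rho_k$, and $|b_k^2-b_l^2|\lesssim1$ whenever $|t_k-t_l|\le1$. Markov's inequality gives $\mathbb P(|Y|>y)\le w_k\max\{1,\rho_k/y\}^5$.

Now split $m_k=m_k^0+m_k^1$ according to whether $|Y|\le b_k\sigma_k/8$. Then $\int m_k^1\lesssim w_k$. For $|z|\le3b_k$,
$$\frac{m_k^0(z)}{\varphi(z)}\le e^3+\mathbb P(|Y|>\sigma_k/b_k)\,e^{3b_k^2/8}\lesssim1+b_k^{10}e^{-b_k^2/8}\lesssim1.$$
For $|z|>3b_k$, we have $m_k^0(z)\le\varphi(23z/24)\le w_k^2e^{-z^2/3}$. Together with (9), these bounds give
$$m_k^0\lesssim e^{-z^2/2}+w_k^2e^{-z^2/3},\qquad|f_k-f_k(0)|\,m_k^0\lesssim\sqrt{I_k}\,\big(e^{-z^2/4}+w_k^2e^{-z^2/20}\big).\tag{12}$$

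Set $A_k=\{|Z_k|\le1.1b_k\}$ and $\mathcal W_k=\{z:1.05b_k\le|z|\le1.15b_k\}$. Then $\mathbb P(A_k^c)\lesssim w_k$. If $0\le t_l-t_k\le4h_*$ and $z\notin\mathcal W_k$, then
$$\mathbb E\big[(1+Z_l^2)\,|\mathbf 1_{A_l}-\mathbf 1_{A_k}|\ \big|\ Z_k=z\big]\lesssim w_k^2e^{-z^2}.\tag{13}$$
Indeed, we can ensure that $b_l/b_k$ and $\sigma_l/\sigma_k$ are within $10^{-3}$ of one. The indicators then differ only if $Z_l$ deviates from its conditional mean by at least $(b_k+|z|)/100$. The conditional variance is $O(h_*)$, so for small $h_*$ this event has probability at most $2e^{-4(b_k+|z|)^2}$. Cauchy–Schwarz gives (13).

**A skeleton of accurate levels.** Consider a half-open time bin of length $2H$ inside $(t_*,T]$, and suppose that every step meeting it is at most $H$. The levels in the bin have steps summing to at least $H$. The one with the smallest $I_k$ therefore satisfies
$$HI_k\le\sum_{l\text{ in the bin}}h_lI_l.\tag{14}$$
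Fill $(t_*,T]$ from the left with complete bins of length $2h_*$, and select such a level from each. Call these levels the *skeleton*. Let $i_0$ be its first level, and let $n$ be its last level with $t_n\le T-1$. Below, $i$ always denotes a skeleton level. Define
$$\mathcal D_i=\sum_{|t_k-t_i|\le1}h_kI_k,\qquad H_i=\max_{|t_k-t_i|\le1}h_k,\qquad\tau=\max_i|\mathbb E[F\mathbf 1_{A_i}]|.$$
Then $I_i\lesssim\mathcal D_i$ and $\sum_i\mathcal D_i\lesssim\mathcal D$.

**Normalization.** Every level with $t_k\le T-1/2$ satisfies
$$|f_k(0)|\lesssim\tau+\sqrt{I_k}.\tag{15}$$
To see this, let $i$ be the first skeleton level with $i\ge k$, and put $\chi(z)=\mathbb P(A_i\mid Z_k=z)$. Then $|\int\chi f_km_k|\le\tau$ and $\int\chi m_k\ge1/2$. By (9), (12) and (13),
$$\int\chi\,|f_k-f_k(0)|\,m_k\lesssim\sqrt{I_k}\,\{1+w_ke^{(1.15b_k)^2/3}\}\lesssim\sqrt{I_k}.$$
This proves (15).

**The window estimate.** Put $S_i=\sqrt{w_i\mathcal D_i}+w_i\tau$ and $\Gamma_i=e^{Ct_iH_i^2}$. We claim that, for $i<n$,
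$$\int_{\mathcal W_i}|f_i|\,m_i\lesssim\Gamma_iS_i.\tag{16}$$
The contribution of $m_i^0$ is $O(S_i)$, by (12) and (15). For $m_i^1$, we treat the positive half of the window; the other half follows by reflection. Write $b=b_i$, $w=w_i$ and $m_i^1=\nu*\varphi$, where $\nu(\mathbb R)\lesssim w$.

Let $H=\max\{H_i,1/b\}$. Fill $(t_i+1/20,t_i+1/3]$ from the left with complete bins of length $2H$, and select levels $k_j$ by (14). There are at most $b$ of them, and
$$\sum_jI_{k_j}\le b\,\mathcal D_i.\tag{17}$$
Put $r_j=\sigma_{k_j}/\sigma_i$ and $\epsilon_j=r_j^2-1\in[1/20,1/2]$. The first $r_j$ is at most $1.04$, and the last is at least $1.16$. Also $b(r_{j+1}-r_j)\lesssim bH$ and $b(r_{j+2}-r_j)\gtrsim1$.

We read level $k_j$ at a point $\beta_j>0$ where the Gaussian density matches the local tail mass. Define
$$\omega_j=\frac wb+\int e^{-|r_jb-a|}\,d\nu(a),\qquad e^{-\beta_j^2/2}=\omega_j,\qquad x_j=r_j\beta_j.$$
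The spacing of the $r_j$ gives $\sum_j\omega_j\lesssim w$. Since $w/b\le\omega_j\lesssim w$, we have $|\beta_j-b|\lesssim(\log b)/b$. Thus the points $x_j$, once sorted, have gaps $O(bH)$, and their convex hull contains $[1.05b,1.15b]$.

Let $y_j=x_j+\sqrt{\epsilon_j}\,\xi$. The Gaussian semigroup property gives
$$\mathbb E\,m_i(y_j)=r_j^{-1}m_{k_j}(\beta_j),\qquad\mathbb E(f_im_i)(y_j)=r_j^{-1}(f_{k_j}m_{k_j})(\beta_j).$$
For $s>0$, we have $\mathbb Ee^{-y_j^2/(2s)}\le\omega_j^{(1+\epsilon_j)/(s+\epsilon_j)}$. The case $s=1$ and (12) show that $\mathbb E\,m_i^0(y_j)\lesssim\omega_j$. The same bound holds for $m_i^1$, by the definition of $\omega_j$. Hence $m_{k_j}(\beta_j)\lesssim\omega_j$. Applying (9) and (15) at level $k_j$ now gives
$$|\mathbb E(f_im_i)(y_j)|\lesssim\omega_j\tau+\sqrt{\omega_jI_{k_j}/b}.$$
The case $s=2$, together with $\epsilon_j\ge1/20$ and (12), gives
$$\mathbb E(|f_i|m_i^0)(y_j)\lesssim\sqrt{I_i}\,w^{21/41}+|f_i(0)|\,\omega_j.$$

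Sum the last two displays over $j$. Using Cauchy–Schwarz, (15), (17) and $bw^{21/41}\lesssim\sqrt w$, we obtain
$$\sum_j|\mathbb E(f_im_i^1)(y_j)|\lesssim S_i.$$
Apply Lemma 2 with $\mathsf n=m_i^1$ and $d=O(bH)$. Since $\int(f_i')^2m_i^1\le I_i$ and $d^2\lesssim1+t_iH_i^2$, this proves (16).

**Bounding $\tau$.** Use (8) along the skeleton. Put $M_i=1$ if $u=1$, and $M_i=\rho_i^2$ if $u\in\{y,y^2\}$. By (13), $|g_i|\lesssim M_i(\mathbf 1_{\mathcal W_i}+w_i^2e^{-z^2})$. Then (9), (15) and (16) yield
$$\int|g_if_i|\,m_i\lesssim M_i\Gamma_iS_i.\tag{18}$$
Choose $h_*$ small enough that $\Gamma_i\le\rho_i^{(q-2)/2}$. The $\rho_i$ grow geometrically along alternate skeleton levels, so
$$\sum_i\Gamma_i^2w_i\lesssim\rho_{i_0}^{-2},\qquad\sum_i\rho_i^2\Gamma_iw_i\lesssim1,\qquad\sum_i\rho_i^qw_i\lesssim1.\tag{19}$$
The last bound uses $\sum_i\rho_i^q\min\{1,|y/\rho_i|^5\}\lesssim|y|^q$.

For $i\ge n$, we have $|\mathbb E[F\mathbf 1_{A_i}]|\le\mathbb P(A_i^c)\lesssim w_n$. For $i<n$, apply (8) with $u=1$, starting from level $i$. Then (18) and (19) give
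$$\tau\lesssim w_n+\sqrt{\mathcal D}+\rho_{i_0}^{-2}\tau.$$
For large $t_*$, the last term can be absorbed. Thus $\tau\lesssim w_n+\sqrt{\mathcal D}$.

**The variance.** Now $t_*$ is fixed. Let $u\in\{y,y^2\}$. By (9) and (15), the first term of (8) is $O(\tau+\sqrt{\mathcal D})$. By (12), the last term is
$$\lesssim\rho_n^2w_n+\mathbb E[Y^2;\,|Y|>b_n\sigma_n/8]\lesssim\rho_n^{2-q}\asymp(Te^T)^{1-q/2}.$$
By (18), (19) and Cauchy–Schwarz, the middle terms sum to
$$\lesssim\tau+\sum_i\rho_i^2\Gamma_i\sqrt{w_i\mathcal D_i}\lesssim\tau+\sqrt{\mathcal D}\,\max_i\rho_i^{2-q/2}\Gamma_i.$$
Each $H_i$ equals some $h_k$ with $|t_k-t_i|\le1$. After enlarging $C$, this maximum is therefore at most a constant times the maximum in (3), which is at least one. Inequality (7) completes the proof. □

### B.5 Upper Bounds in Theorems 2 and 3

Consider a grid satisfying Proposition 1 with $T\in[T_\kappa,T_\kappa+1]$. Lemma 1 and (3) give
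$$\mathfrak M(\mathbf t,\kappa)\lesssim\kappa^\gamma\max_{k:\,t_k\ge2}\exp\{CTh_k^2-(1-q/4)(T-t_k)\}.\tag{20}$$

For the grid in Theorem 2(b), $h_k=(T-\delta)\{2(N-k)+1\}/N^2\le2T/N$, and
$$Th_k^2\le8(T/N)^2(T-t_k)+2T^3/N^4.$$
If $q<4$ and $N\ge C_0L$ with $C_0$ large, then every $h_k\le h_*$ and the maximum in (20) is bounded.

For Theorem 2(c), use $N$ equal steps from $\delta$ to $T_\kappa$. Then $h_k\le h_*$ and $Th_k^2\lesssim L^3/N^2$.

For Theorem 3, discard all levels after the first one at or above $T_\kappa$. The budget (2) still holds for the remaining grid, and (20) gives $\mathfrak M(\mathbf t,\kappa)\lesssim\kappa^\gamma e^{CLh^2}$. □
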